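# Exact and sparse covariance adjustment for batch effect under a factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch effect on inter-gene correlations can be removed by a matrix that carries the covariance of a batch to a target covariance. Lee, Dobbin and Ahn obtain such a matrix from factor models and make it sparse by hard thresholding, after which the covariances need not agree. We ask whether this loss is necessary. Suppose that both covariances have $q$ factors that are pervasive and spread over the genes, as measured by a coherence parameter $\mu\ge1$. We show that they are matched exactly by a matrix with $O(\mu q)$ nonzero entries per row, however many genes there are. If $k$ entries per row are allowed, with $k$ at least a constant multiple of $\mu q$, the matrix can also preserve each specimen's factor scores and gene-specific variation, with relative mean squared error $O(\mu q/k)$ in every gene. Both orders are optimal in the worst case. By contrast, we give a one-factor example in which no threshold gives a sparse and accurate adjustment. The results concern given or fitted covariance matrices, and the constants in the main theorem are large.

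**Keywords:** batch effect; factor model; hard thresholding; Kadison–Singer problem; sparse orthogonal matrix

## 1. Introduction

Gene expression data from different laboratories often differ in the correlations among genes, as well as in means and variances [1]. Gene-wise methods such as the empirical Bayes adjustment [2] do not address such differences. Lee *et al.* [3] therefore proposed a multi-batch covariance adjustment (MBCA). They estimate the covariance $\Sigma_1$ of a batch and a target covariance $\Sigma_2$ with the factor model of Fan *et al.* [4], and form $\Sigma_2^{1/2}\Sigma_1^{-1/2}$. To stabilize this matrix, they set its small off-diagonal entries to zero.

These two ingredients seem to conflict. Under a factor model every gene may be correlated with every other, and a batch effect may change all these correlations. Under a sparse adjustment, each adjusted gene is computed from only a few observed genes.

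The following example shows that the conflict matters. Take $p=4364$ genes, as in [3], with one factor and all variances equal to 2. Let a quarter of the loadings have opposite signs in the two batches. With a threshold of 0.01 or 0.02, three quarters of the adjusted genes have variance above 550. With a threshold of 0.03, no correlation is changed at all. The calculation is in Section 4.

The equation $T\Sigma_1T^{\mathrm T}=\Sigma_2$ has many solutions, however. The product of symmetric roots is also used in domain adaptation [5], and Kessy *et al.* [6] compare other choices of whitening. Olkin and Pukelsheim [7] found the solution that moves the data least. Under a factor model these solutions are generally dense. Spantini *et al.* [8] obtain sparse triangular maps from conditional independence, which the observed genes in a factor model generally lack.

The closest work concerns sparse orthogonal matrices. The wavelet-like construction of Alpert *et al.* [9] compresses a $q$-dimensional subspace of $\mathbb R^p$ into $q$ coordinates, using $O(pq\log p)$ nonzero entries and some full rows. Cheon and Shader [10] showed that an orthogonal matrix with a full row needs order $p\log p$ nonzero entries. We know of no earlier result on how sparse an exact adjustment between two factor models can be.

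In this paper, we determine the worst-case order of that sparsity. For two $q$-factor models of coherence at most $\mu$, it is $\mu q$ entries per row, with no dependence on $p$. The main step shows that two incoherent subspaces can be carried onto each other by an orthogonal matrix with no full rows and no logarithmic factor. It uses the solution of the Kadison–Singer problem [11], in the form given by Kyng *et al.* [12].

Section 2 sets out the problem and the construction. Section 3 states the upper and lower bounds, and Section 4 treats hard thresholding. Section 5 contains a discussion.

## 2. Batch effect removal by an exact sparse adjustment

### 2.1. Exact adjustment

We assume that batch means have been removed. Index the observed batch by 1 and the target by 2, and write
$$
Y_i=B_ix+D_i^{1/2}z,\qquad \Sigma_i=B_iB_i^{\mathrm T}+D_i,\qquad i=1,2. \tag{1}
$$
Here $B_i$ is $p\times q$ with $1\le q\le p$, and $D_i$ is diagonal with positive entries $d_{ij}$. The vector $(x,z)\in\mathbb R^{q+p}$ has mean zero and identity covariance. The batch covariance estimates of [3] have this form whenever the residual variances are positive.

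We call $T$ an *exact adjustment* if $T\Sigma_1T^{\mathrm T}=\Sigma_2$. We call it *$k$-sparse* if each row has at most $k$ nonzero entries.

An exact adjustment could still scramble the genes. We therefore also compare $TY_1$ with $Y_2$, the array with the same factor scores $x$ and gene-specific variation $z$ under the target parameters. This comparison depends on the rotation chosen for $B_2$, and our upper bound holds for every choice.

### 2.2. Reduction based on the factor model

Let $L_i=D_i^{-1/2}B_i$, with rows $l_{ij}^{\mathrm T}$, and put
$$
V_i=(I+L_i^{\mathrm T}L_i)^{-1},\qquad F_i=[L_i,\ I_p],\qquad U_i=\begin{pmatrix}I_q\\-L_i\end{pmatrix}V_i^{1/2}.
$$
The columns of $U_i$ are an orthonormal basis of the kernel of $F_i$. They span the directions of $(x,z)$ that cannot be seen in batch $i$. We call the first $q$ coordinates of $\mathbb R^{q+p}$ the factor coordinates, and the others genes.

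If $O$ is orthogonal and $OU_1=U_2$, then
$$
T=D_2^{1/2}F_2\,O\begin{pmatrix}0\\I_p\end{pmatrix}D_1^{-1/2} \tag{2}
$$
is an exact adjustment (Lemma 1). Row $j$ of $T$ involves only the row of $O$ for gene $j$ and the $q$ factor rows of $O$. It thus suffices to find a sparse $O$ whose factor rows share a small support.

### 2.3. Sparse construction

An orthogonal matrix acting within a block of coordinates preserves the Gram matrix of the corresponding rows of $U_1$. We first divide the coordinates into small blocks on which $U_1$ and $U_2$ have nearly equal Gram matrices. The remaining differences sum to zero, and we route them between blocks along a graph of bounded degree, derived from Leiserson's fat-tree [13]. The routing is realized by three reflections. The first collects what each block must send, the second exchanges it with neighboring blocks, and the third distributes what was received.

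There is also a simpler construction. It orders the genes by the Steinitz lemma [14] and multiplies two staggered block-diagonal orthogonal matrices, a pattern familiar from banded transforms [15]. It has smaller constants and a worse dependence on $q$.

## 3. Theoretical properties

We write $\|\cdot\|$ for the Euclidean and spectral norms. We assume the following for some $\mu\ge1$ and for $i=1,2$.

(i) $\|V_i\|\le\mu q/p$.

(ii) $l_{ij}^{\mathrm T}V_il_{ij}\le\mu q/p$ for every gene $j$.

Since $V_i$ is the error covariance of the best linear predictor of $x$ from $Y_i$, assumption (i) says that the factors are pervasive. Assumption (ii) says that no gene has excessive leverage, and is an incoherence condition in the sense of [16]. If $\|l_{ij}\|^2\le M$ and $L_i^{\mathrm T}L_i\succeq(\gamma p/q)I$, both hold with $\mu=\max(1,M)/\gamma$. The two batches need not be close, and their factors may differ in strength. All proofs are in the Appendix.

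**Theorem 1 (Exact sparse adjustment)**
Let $C_0=5\times10^7$ and $C_1=4\times10^4$. Under (i) and (ii), for every integer $k$ with $C_0\mu q\le k\le p$, there is an exact $k$-sparse adjustment $T$ such that
$$
\mathrm E\,(TY_1-Y_2)_j^2\le C_1\frac{\mu q}{k}(\Sigma_2)_{jj},\qquad j=1,\dots,p.
$$

Every $p\times p$ matrix is $p$-sparse, so an exact $\lceil C_0\mu q\rceil$-sparse adjustment exists for every $p$. The simpler construction gives the next bound, without a guarantee on $TY_1-Y_2$.

**Proposition 1 (Small constants for few factors)**
Under (i) and (ii), there is an exact $8w$-sparse adjustment, where $w=\lceil2\mu q^2(q+1)(1+1/p)\rceil$.

For example, with one factor and $\mu=2$, at most 72 entries per row are needed.

In practice $\Sigma_1$ is a fitted matrix, and the true covariance differs from it through sampling error or misspecification. The following corollary shows that the adjustment magnifies this error by a factor that does not grow with $p$.

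**Corollary 1 (After-adjustment covariance)**
Let $T$ be as in Theorem 1. If a covariance matrix $\Gamma$ satisfies $|(\Gamma-\Sigma_1)_{ab}|\le\varepsilon(d_{1a}d_{1b})^{1/2}$ for all $a,b$, then for all $j,l$,
$$
|(T\Gamma T^{\mathrm T}-\Sigma_2)_{jl}|\le4C_1\mu q\,\varepsilon\,\{(\Sigma_2)_{jj}(\Sigma_2)_{ll}\}^{1/2}.
$$

The target may also have further factors, on which no assumption is needed.

**Corollary 2 (Target with additional factors)**
Under (i) and (ii), for every $p\times r$ matrix $H$ there is a $T$ with $T\Sigma_1T^{\mathrm T}=\Sigma_2+HH^{\mathrm T}$ in which all but at most $q+2r$ rows have $O(\mu q+r)$ nonzero entries.

The pooled target of [3] for $K$ batches has this form with $r=(K-1)q$. One takes $B_2$ proportional to $B_1$, lets $D_2$ be the pooled diagonal part, and puts the weighted loadings of the other batches in $H$.

Finally, the orders in Theorem 1 cannot be improved.

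**Theorem 2 (Lower bounds)**

(a) Fix $\Sigma_1$ and $D_2$. For Lebesgue-almost every $B_2$, every exact adjustment has at least $pq-q(q-1)/2\ge pq/2$ nonzero entries.

For positive integers $\mu$ and $q$, and each multiple $p$ of $2^q\mu q$, there is a pair (1) satisfying (i) and (ii) with the following properties.

(b) Every $k$-sparse $T$, exact or not, has a gene $j$ with
$$
\mathrm E\,(TY_1-Y_2)_j^2\ge\frac{\mu q}{2(\mu q+k+1)}(\Sigma_2)_{jj}.
$$

(c) If $p$ is sufficiently large in terms of $\mu$ and $q$, every exact adjustment has a row with at least $\mu q/3$ nonzero entries.

## 4. Comparison with hard thresholding

In this section, we examine thresholding in a case with no estimation error. Let $p$ be a multiple of 4 and let $b=(1,\dots,1)^{\mathrm T}$. Let $c$ have $3p/4$ entries equal to $1$ and the rest equal to $-1$. Take
$$
\Sigma_1=I+bb^{\mathrm T},\qquad \Sigma_2=I+cc^{\mathrm T}.
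$$
Assumptions (i) and (ii) hold with $\mu=q=1$, and even the diagonal matrix $\mathrm{diag}(c)$ is an exact adjustment. Let $A=\Sigma_2^{1/2}\Sigma_1^{-1/2}$. Following [3], let $A(\delta)$ be obtained by deleting the off-diagonal entries of absolute value at most $\delta$.

**Proposition 2 (Failure of every threshold)**
For each $\delta\ge0$, one of the following holds.

(a) $A(\delta)=A$, and all $p^2$ entries are nonzero.

(b) Three quarters of the coordinates of $A(\delta)Y_1$ have variance $\{9/64+o(1)\}p$, while the target variance is 2.

(c) $A(\delta)$ is diagonal and leaves every correlation unchanged.

Moreover, if $k=o(p)$, every $k$-sparse $T$ satisfies $\mathrm E\,(TY_1-AY_1)_j^2\ge1/4-o(1)$ for all $j$.

When $p=4364$, case (b) includes $0.0074\le\delta\le0.0224$, and the affected variances exceed 550. The last assertion shows that no other way of sparsifying $A$ can reproduce its output either.

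## 5. Discussion

For pervasive and incoherent factors, sparsity is compatible with exact removal of the covariance difference. The obstacle in Section 4 is the choice of symmetric square roots among the solutions of the matching equation.

Some limitations should be noted. First, our results start from given covariance matrices, and estimation enters only through Corollary 1. Second, the coupling in (1) is a modeling choice. The ideal array in [3] is $AY_1$, which by Proposition 2 a sparse matrix cannot in general recover. Third, sparsity refers to rows, and a small set of reference genes may enter every row of $T$. Last, Section 4 is a constructed example and does not assess the data analyses in [3].

We have not optimized the constants of Theorem 1, which are too large for current arrays. Its only nonconstructive step is a choice of signs. Ezeunala and Jiang [17] give a deterministic polynomial-time algorithm for that step, for rational inputs and with a larger constant. Proposition 1 is informative at realistic dimensions when $q$ is small, but we have not tested it on data.

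## Appendix

Replacing $Y_i$ by $D_i^{-1/2}Y_i$, and $T$ by $D_2^{-1/2}TD_1^{1/2}$, preserves exactness, sparsity and relative errors. We may therefore assume that $D_1=D_2=I$, so that $\Sigma_i=F_iF_i^{\mathrm T}$.

Put $\eta=\mu q/p$. For a set $S$ of coordinates, let $U_{iS}$ be $U_i$ with the rows outside $S$ set to zero, and define
$$
G_i(S)=U_{iS}^{\mathrm T}U_{iS},\qquad \Delta(S)=G_1(S)-G_2(S).
$$
Assumptions (i) and (ii) say that $\|G_i(S)\|\le\eta$ when $S$ is the set of factor coordinates or a single gene. We use two published results.

**(A)** (Kyng *et al.* [12]) For any vectors $w_1,\dots,w_n$, there are signs $\epsilon_j=\pm1$ with
$$
\Big\|\sum_j\epsilon_jw_jw_j^{\mathrm T}\Big\|\le4\Big\|\sum_j(w_jw_j^{\mathrm T})^2\Big\|^{1/2}.
$$

**(B)** (Steinitz lemma [14]) In a $d$-dimensional normed space, a finite family of vectors of norm at most $\eta$ with sum zero can be ordered so that every partial sum has norm at most $d\eta$.

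**Lemma 1 (Reduction to an orthogonal matrix)**
If $O$ is orthogonal and $OU_1=U_2$, the matrix (2) satisfies $TF_1=F_2O$ and is an exact adjustment.

In Lemmas 2–4, assume (i) and (ii), and let $m=2^h\ge2$ satisfy $m\eta\le10^{-6}$.

**Lemma 2 (Balanced blocks)**
The $q+p$ coordinates can be split recursively into a binary tree of depth $h$ such that each set $S$ at depth $g$ satisfies
$$
\|G_i(S)-2^{-g}I\|\le35(\eta2^{-g})^{1/2},\qquad i=1,2.
$$
Each of the $m$ leaves, called blocks, contains between $0.966p/m$ and $1.034p/m$ genes. All factor coordinates lie in one block.

**Lemma 3 (Routing)**
There is a loopless directed multigraph on the blocks, with at most nine edges at each block, whose edges $\alpha$ carry symmetric matrices $\Phi_\alpha$ with $\|\Phi_\alpha\|\le0.07/m$. At each block $S$, the sum over outgoing edges minus the sum over incoming edges equals $\Delta(S)$.

**Lemma 4 (Sparse orthogonal matrix)**
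There is an orthogonal $O$ with $OU_1=U_2$ such that:

(a) the rows indexed by a block vanish outside that block and its neighbors;

(b) $\|(O^{\mathrm T}-I)v\|\le19(m\eta)^{1/2}\|v\|$ whenever $v$ is supported on one gene or on the factor coordinates.

Lemma 2 follows the usual repeated halving argument, as in [18]. It gives only approximate agreement within blocks. Lemmas 3 and 4 turn this into an exact identity, with no loss depending on the number of blocks.

*Proof of Lemma 1.*
We have
$$
\begin{pmatrix}0\\I_p\end{pmatrix}F_1-I_{q+p}=\begin{pmatrix}-I_q&0\\L_1&0\end{pmatrix}.
$$
The columns on the right lie in the span of $U_1$, and $F_2OU_1=F_2U_2=0$. Multiplying on the left by $F_2O$ gives $TF_1=F_2O$. Hence $T\Sigma_1T^{\mathrm T}=F_2OO^{\mathrm T}F_2^{\mathrm T}=\Sigma_2$. □

*Proof of Lemma 2.*
For each gene $j$, form $w_j\in\mathbb R^{2q+1}$ from its row of $U_1$, its row of $U_2$, and the number $p^{-1/2}$. Then $\|w_j\|^2\le3\eta$. Write $W_S=\sum_{j\in S}w_jw_j^{\mathrm T}$, and let $W$ be the sum over all genes. The diagonal blocks of the positive semidefinite matrix $W$ are $I-V_1$, $I-V_2$ and $1$, so $\|W\|\le3$.

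We split the genes so that, at depth $g$,
$$
\|W_S-2^{-g}W\|\le34(\eta2^{-g})^{1/2}. \tag{3}
$$
This is trivial for $g=0$. Suppose that it holds for $S$ at depth $g<h$. Since $\eta2^g\le10^{-6}$, we have $\|W_S\|\le4\cdot2^{-g}$. Also $\sum_{j\in S}(w_jw_j^{\mathrm T})^2\preceq3\eta W_S$. By (A), $S$ splits into $S'$ and $S''$ with
$$
\|W_{S'}-W_{S''}\|\le4(12\eta2^{-g})^{1/2}\le14(\eta2^{-g})^{1/2}.
$$
Both $W_{S'}$ and $W_{S''}$ therefore differ from $2^{-g-1}W$ by at most $(17+7)(\eta2^{-g})^{1/2}$. As $24\sqrt2<34$, this proves (3) at depth $g+1$.

The last diagonal entry in (3), at depth $h$, gives the block sizes. Now add the factor coordinates to one leaf and its ancestors. Then $G_i(S)-2^{-g}I$ is the $i$th diagonal block of $W_S-2^{-g}W$, plus either $(1-2^{-g})V_i$ or $-2^{-g}V_i$. The added term has norm at most $\eta\le(\eta2^{-g})^{1/2}$. □

*Proof of Lemma 3.*
Give each set of the tree at height $a=h-g$ a collection of $n_a=2^{\lfloor a/2\rfloor}$ vertices. For each set $S$ at height $a<h$, draw $n_{a+1}$ edges from its vertices to those of its parent. Do this so that one edge enters each vertex of the parent, and $n_{a+1}/n_a\in\{1,2\}$ edges leave each vertex of $S$. Let each of these edges carry $\Delta(S)/n_{a+1}$. By Lemma 2, its norm is at most
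$$
70(\eta2^a/m)^{1/2}/n_{a+1}\le70(\eta/m)^{1/2}\le0.07/m.
$$

The function $\Delta$ is additive and vanishes at the root. Thus a vertex of a non-leaf set $S$ at height $a$ has inflow and outflow both equal to $\Delta(S)/n_a$. Such a vertex has at most four edges. The vertex of a block $S$ has one edge and outflow $\Delta(S)$.

The number of non-leaf vertices is at most $m\sum_{a\ge1}2^{-a}n_a=2m$. Identify each of them with the vertex of some block, assigning at most two to each block, and delete loops. The net outflows of the blocks are unchanged, and each block has at most $1+2\cdot4=9$ edges. □

*Proof of Lemma 4.*
For an edge $\alpha$ from $S$ to $S'$, let $P_{\alpha,S}$ and $P_{\alpha,S'}$ be the positive and negative parts of $\Phi_\alpha$. Both are positive semidefinite, and $\Phi_\alpha=P_{\alpha,S}-P_{\alpha,S'}$. For an edge $\alpha$ at $S$, let $S_\alpha$ be its other end. With sums over the edges at $S$, Lemma 3 gives
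$$
P_{0,S}:=G_1(S)-\sum_\alpha P_{\alpha,S}=G_2(S)-\sum_\alpha P_{\alpha,S_\alpha}. \tag{4}
$$
Lemma 2 gives $G_i(S)\succeq(0.965/m)I$, and each sum has norm at most $0.63/m$. Hence $P_{0,S}\succeq0$.

We next choose room for these matrices inside each block. Since $p/m\ge10^6q$, the genes of $S$ can be divided into $12q$ groups of size at least $p/(13qm)$. Consider the vectors that are constant on each group, zero on all other coordinates, and orthogonal to the columns of $U_{1S}$ and $U_{2S}$. They form a space $\mathcal Z_S$ of dimension at least $10q$.

The projection of a gene's coordinate vector on $\mathcal Z_S$ has squared length at most $13qm/p\le13m\eta$, and the factor coordinates project to zero. Choose $(q+p)\times q$ matrices $Z_{0,S}$ and $Z_{\alpha,S}$, one for each edge at $S$, whose columns together are orthonormal in $\mathcal Z_S$. Define
$$
\tilde U_{1S}=Z_{0,S}P_{0,S}^{1/2}+\sum_\alpha Z_{\alpha,S}P_{\alpha,S}^{1/2},\qquad
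\tilde U_{2S}=Z_{0,S}P_{0,S}^{1/2}+\sum_\alpha Z_{\alpha,S}P_{\alpha,S_\alpha}^{1/2},
$$
and let $\tilde U_i=\sum_S\tilde U_{iS}$. By (4), $\tilde U_{iS}^{\mathrm T}\tilde U_{iS}=G_i(S)$.

The matrices $X_{iS}=U_{iS}G_i(S)^{-1/2}$ and $\tilde X_{iS}=\tilde U_{iS}G_i(S)^{-1/2}$ have orthonormal columns, and $X_{iS}^{\mathrm T}\tilde X_{iS}=0$. Therefore
$$
R_i=I-\sum_S(X_{iS}-\tilde X_{iS})(X_{iS}-\tilde X_{iS})^{\mathrm T}
$$
is symmetric, orthogonal and block diagonal. It exchanges $X_{iS}$ with $\tilde X_{iS}$, and hence $U_i$ with $\tilde U_i$. Likewise,
$$
\Pi=I-\sum_{\alpha:S\to S'}(Z_{\alpha,S}-Z_{\alpha,S'})(Z_{\alpha,S}-Z_{\alpha,S'})^{\mathrm T}
$$
is symmetric and orthogonal. It exchanges $Z_{\alpha,S}$ with $Z_{\alpha,S'}$ and fixes each $Z_{0,S}$, so $\Pi\tilde U_1=\tilde U_2$. Thus $O=R_2\Pi R_1$ satisfies $OU_1=U_2$. Since $\Pi$ links only neighboring blocks, (a) holds.

For (b), let $v$ be a unit vector of the stated kind, supported in block $S$. Then
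$$
\|X_{iS}^{\mathrm T}v\|^2\le m\eta/0.965\le1.04\,m\eta,\qquad \|\tilde X_{iS}^{\mathrm T}v\|^2\le13m\eta.
$$
It follows that
$$
\|(R_i-I)v\|=\sqrt2\,\|(X_{iS}-\tilde X_{iS})^{\mathrm T}v\|\le6.6(m\eta)^{1/2}.
$$
Similarly, $\|(\Pi-I)v\|^2=2\sum_\alpha\|Z_{\alpha,S}^{\mathrm T}v\|^2\le26m\eta$. The three factors of $O^{\mathrm T}$ are orthogonal, so telescoping gives
$$
\|(O^{\mathrm T}-I)v\|\le(6.6+5.1+6.6)(m\eta)^{1/2}\le19(m\eta)^{1/2}. \qquad\square
$$

*Proof of Theorem 1.*
Let $m$ be the least power of two with $m\ge21p/k$. Then $m\eta<42\mu q/k<10^{-6}$. Take $O$ from Lemma 4 and $T$ from (2). By Lemma 1, $T$ is exact.

The rows of $O$ in a given block are supported on at most ten blocks, and so are the factor rows. Hence all rows of $T$ in a given block are supported on a common set of at most $20\times1.034p/m\le k$ genes.

By Lemma 1, $TY_1-Y_2$ is the image of $(x,z)$ under $F_2(O-I)$. Row $j$ of $F_2$ is the sum of a vector of length $\|l_{2j}\|$ on the factor coordinates and the coordinate vector of gene $j$. Lemma 4(b) gives
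$$
\mathrm E\,(TY_1-Y_2)_j^2\le361\,m\eta\,(1+\|l_{2j}\|)^2\le722\,m\eta\,(\Sigma_2)_{jj}.
$$
Since $722\times42<C_1$, the result follows. □

*Proof of Proposition 1.*
Treat each gene as one item and the factor coordinates together as one more. To each of these $p+1$ items $S$, attach the pair of matrices $G_i(S)-I/(p+1)$, $i=1,2$. These pairs sum to zero in a space of dimension $q(q+1)$. Measured by the larger of the two spectral norms, each has norm at most $\eta$. By (B), the items can be ordered so that the Gram matrices $G_i[t]$ of the first $t$ items satisfy
$$
\|G_i[t]-tI/(p+1)\|\le q(q+1)\eta. \tag{5}
$$

Cut the list at $0=t_0<\dots<t_n=p+1$ into intervals of $w$ items, the last possibly shorter. Put $\tilde G_a=G_1[t_a]$ for odd $a$ and $\tilde G_a=G_2[t_a]$ for even $a$.

Since $w/(p+1)\ge2q(q+1)\eta$, (5) gives $\tilde G_a-\tilde G_{a-1}\succeq0$ for $1\le a<n$. As $w\ge q$, this difference is the Gram matrix of some matrix with rows indexed by the $a$th interval. The same is true for $a=n$, where the difference is $I-G_i[t_{n-1}]$ for one $i$ and the rows of $U_i$ can be used. Stack these matrices to obtain $\tilde U$.

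The cuts $t_a$ with odd $a$ divide the list into segments on which $U_1$ and $\tilde U$ have equal Gram matrices. Hence $R_1U_1=\tilde U$ for an orthogonal $R_1$ acting within these segments. The even cuts similarly give $R_2\tilde U=U_2$. Each segment has at most two intervals, so the rows of $O=R_2R_1$ in any one interval are supported on at most four intervals. The factor rows lie in one interval. Thus (2) is $8w$-sparse, and it is exact by Lemma 1. □

*Proof of Corollary 1.*
Let $t_j^{\mathrm T}$ be row $j$ of $T$, let $e_j$ be the $j$th coordinate vector, and put $\sigma_j^2=(\Sigma_2)_{jj}\ge1$. By (1),
$$
\mathrm E\,(TY_1-Y_2)_j^2=\|L_1^{\mathrm T}t_j-l_{2j}\|^2+\|t_j-e_j\|^2. \tag{6}
$$
Hence $\|t_j-e_j\|^2\le C_1\mu q\sigma_j^2/k$. This vector has at most $2k$ nonzero entries, so
$$
\|t_j\|_1\le1+(2C_1\mu q)^{1/2}\sigma_j\le2(C_1\mu q)^{1/2}\sigma_j.
$$
Finally, $|t_j^{\mathrm T}(\Gamma-\Sigma_1)t_l|\le\varepsilon\|t_j\|_1\|t_l\|_1$. □

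*Proof of Corollary 2.*
Put $k=\lceil C_0\mu q\rceil+100r$. If $k>p$, any solution will do. Otherwise, let $T_0$ be the adjustment constructed in Theorem 1. Its blocks have more than $k/44\ge q+2r$ genes, so we can choose a set $J$ of $q+2r$ genes within one block.

There is a $p\times r$ matrix $N$ with orthonormal columns, supported on $J$, such that $N^{\mathrm T}L_2=0$ and $N^{\mathrm T}H=0$. In particular, $\Sigma_2N=N$. Define
$$
T_1=I-NN^{\mathrm T}+HN^{\mathrm T},\qquad T_2=(I+H^{\mathrm T}\Sigma_2^{-1}H)^{-1/2}(N^{\mathrm T}-H^{\mathrm T}\Sigma_2^{-1}).
$$
Direct multiplication, using $T_1N=T_1H=H$, gives
$$
T_1\Sigma_2T_1^{\mathrm T}=\Sigma_2-NN^{\mathrm T}+HH^{\mathrm T},\qquad T_1\Sigma_2T_2^{\mathrm T}=0,\qquad T_2\Sigma_2T_2^{\mathrm T}=I.
$$
Thus $T=(T_1+NT_2)T_0$ has the required covariance. For $j\notin J$, its $j$th row combines row $j$ of $T_0$ with the rows of $T_0$ in $J$. The latter share a support of size at most $k$, so this row has at most $2k$ nonzero entries. □

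*Proof of Theorem 2.*
(a) Fix a support with fewer than $pq-q(q-1)/2$ entries. The matrices $T\Sigma_1T^{\mathrm T}-D_2$, with $T$ on this support, form a semialgebraic set of dimension less than $pq-q(q-1)/2$. The nonempty fibers of $B_2\mapsto B_2B_2^{\mathrm T}$ are orbits of the orthogonal group, of dimension at most $q(q-1)/2$. The attainable $B_2$ therefore form a semialgebraic set of dimension less than $pq$, which is null. There are finitely many supports.

For (b) and (c), take $D_1=D_2=I$. In batch 1, divide the genes into $q$ equal pathways, and give each gene in pathway $\ell$ the loading vector $\mu^{-1/2}e_\ell$. In the target, call $p/\mu$ genes active. Give them loading vectors $q^{-1/2}\xi$, with each $\xi\in\{\pm1\}^q$ used equally often, and give the other genes zero loadings. Then $L_i^{\mathrm T}L_i=\lambda I$ with $\lambda=p/(\mu q)$, and $\|l_{ij}\|\le1$. Hence (i) and (ii) hold.

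(b) Choose an active gene $j$ with $\xi=(-1,\dots,-1)$. Then $(\Sigma_2)_{jj}=2$, and $a=l_{2j}-l_{1j}$ satisfies $a_\ell^2\ge1/q$ for all $\ell$. Let $t_j-e_j$ have $k_\ell$ nonzero entries in pathway $\ell$, with sum $s_\ell$, so that $\sum_\ell k_\ell\le k+1$. With the convention $0/0=0$, (6) is at least
$$
\sum_\ell\left\{(\mu^{-1/2}s_\ell-a_\ell)^2+\frac{s_\ell^2}{k_\ell}\right\}\ge\sum_\ell\frac{a_\ell^2}{1+k_\ell/\mu}\ge\frac{\mu q}{\mu q+k+1}.
$$
The first inequality minimizes over $s_\ell$, and the second uses convexity.

(c) Fix an integer $k<\mu q/3$, and suppose that an exact $k$-sparse $T$ exists for arbitrarily large $p$. Exactness implies $T^{\mathrm T}\Sigma_2^{-1}T=\Sigma_1^{-1}$. Since $\Sigma_i^{-1}=I-L_iL_i^{\mathrm T}/(1+\lambda)$,
$$
M:=T^{\mathrm T}T-I=\frac{T^{\mathrm T}L_2L_2^{\mathrm T}T-L_1L_1^{\mathrm T}}{1+\lambda}.
$$
Thus $M$ has at most $(k^2+1)p$ nonzero entries and rank at most $2q$.

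Discard the indices of rows of $M$ with more than $\sqrt p$ nonzero entries. There are at most $(k^2+1)\sqrt p$ of these. The other rows are spanned by at most $2q$ of them, so together they are supported on at most $2q\sqrt p$ columns. Discard those indices too. The remaining set $J$ satisfies $M_{JJ}=0$ and $p-|J|=O(\sqrt p)$.

Let $T_J$ consist of the columns of $T$ in $J$, and $L_J$ of the rows of $L_1$ in $J$. The two expressions for $M_{JJ}=0$ give
$$
T_J^{\mathrm T}T_J=I,\qquad (T_J^{\mathrm T}L_2)(T_J^{\mathrm T}L_2)^{\mathrm T}=L_JL_J^{\mathrm T}.
$$
Hence $T_J^{\mathrm T}L_2Q=L_J$ for some orthogonal $q\times q$ matrix $Q$. In the Frobenius norm,
$$
\|L_2Q-T_JL_J\|_F^2=\|L_2\|_F^2-\|L_J\|_F^2=(p-|J|)/\mu=O(\sqrt p).
$$
By the Cauchy–Schwarz inequality, the average $\ell_1$ norm of the active rows of $L_2Q-T_JL_J$ tends to zero.

Each row of $T_J$ has length at most one and at most $k$ nonzero entries. Each row of $T_JL_J$ therefore has $\ell_1$ norm at most $(k/\mu)^{1/2}$.

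On the other hand, let $u$ be a unit vector and $\xi$ a uniform sign vector. Then $\mathrm E(\xi^{\mathrm T}u)^2=1$ and $\mathrm E(\xi^{\mathrm T}u)^4\le3$, so Hölder's inequality gives $\mathrm E|\xi^{\mathrm T}u|\ge3^{-1/2}$. Applied to the columns of $Q$, this shows that the active rows of $L_2Q$ have average $\ell_1$ norm at least $(q/3)^{1/2}$. Letting $p\to\infty$ gives $k\ge\mu q/3$, a contradiction. □

*Proof of Proposition 2.*
Put $s=(p+1)^{1/2}$. Then $\Sigma_2^{1/2}=I+cc^{\mathrm T}/(s+1)$ and $\Sigma_1^{-1/2}=I-bb^{\mathrm T}/\{s(s+1)\}$. Since $c^{\mathrm T}b=p/2$,
$$
(A-I)_{jl}=\frac{c_j}{s+1}\left\{c_l-\frac12-\frac1s\Big(c_j-\frac12\Big)\right\}.
$$
All entries of $A$ are nonzero, and its diagonal is positive. Deleting no off-diagonal entry gives (a), and deleting all of them gives (c).

The smallest off-diagonal magnitude is $(s-1)/\{2s(s+1)\}$, attained when $c_j=c_l=1$. The largest is $(3s+1)/\{2s(s+1)\}$, attained when $c_j=1$ and $c_l=-1$. If some but not all off-diagonal entries are deleted, each row with $c_j=1$ therefore keeps exactly its diagonal entry and the $p/4$ entries with $c_l=-1$. Such a row has bounded length, and its inner product with $b$ is
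$$
1+\frac{s-1}{2s(s+1)}-\frac{(s-1)(3s+1)}{8s}=-\{3/8+o(1)\}\sqrt p.
$$
This proves (b). For $p=4364$, the inner product is below $-23.5$, which gives the numerical claim.

Finally, $\Sigma_1\succeq I$, so $\mathrm E\,(TY_1-AY_1)_j^2$ is at least the squared length of row $j$ of $T-A$. This is at least
$$
(p-1-k)\frac{(s-1)^2}{4s^2(s+1)^2},
$$
which tends to $1/4$ when $k=o(p)$. □
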